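\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\hF}{\widehat F}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal Communication Complexity of Fully Decentralized MARL Policy Evaluation with Nonlinear Critics via Local Surrogate Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fully decentralized multi-agent reinforcement learning (MARL), agents see a common trajectory but receive private rewards. Policy evaluation (PE) asks them to fit a critic to the team reward by exchanging messages with their neighbors. Hairi, Zhang and Liu asked whether local updates lower the communication cost of MARL-PE and how they compare with batching, and studied linear critics. For nonlinear critics, the best known rate for reaching squared gradient norm $\eps$ is that of batching: $\cO(1/\eps)$ rounds of parameter-sized messages. We determine the optimal dependence on $\eps$. A new local-update algorithm needs only $\tO(\eps^{-2/3})$ such rounds and $\tO(1/\eps)$ Markovian samples, however different the agents' rewards are. More generally, with $\nu\ge2$ bounded derivatives it communicates $\tO(\eps^{-\nu/(2\nu-1)})$ bits. We prove a matching lower bound for every $\nu$. It applies to all randomized interactive protocols that evaluate the critic polynomially often, even with unlimited samples and only $\cO(\log(1/\eps))$ parameters. Thus local updates beat batching by a polynomial factor, while no finite order of smoothness recovers the $\eps^{-1/2}$ rate of linear local TD.
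\end{abstract}

\section{Introduction}

1) {\bf Background and Motivation:}
In fully decentralized cooperative MARL~\cite{ZYL18}, $N$ agents on a network observe the global state, and each receives a reward that the others do not see. The critic step of an actor-critic method must estimate the value function of the average of these rewards. The costs of this MARL-PE problem are samples and communication.

Hairi, Zhang and Liu~\cite{HZL24} proposed to take many local temporal difference (TD) steps between consensus steps. For average-reward problems with a linear critic, they showed that $\tO(1/\eps)$ samples and $\tO(\eps^{-1/2})$ rounds give squared error $\eps$. Their proof uses the fact that the mean of the agents' parameters follows centralized TD exactly. The same fact allows all consensus steps to be postponed to the end, and logarithmic communication is indeed known for linear critics~\cite{CZC21,LO23}. In the linear case, therefore, the drift of agents toward their own rewards can always be averaged away.

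Critics used in practice are nonlinear, and for them averaging does not undo the drift. To our knowledge, the best guarantee for general smooth critics is $\cO(1/\eps)$ rounds to reach squared gradient norm $\eps$~\cite{ZLL21}. Batching, which communicates after each batch gradient step, has the same rate. So does sending every reward in a batch of size $\tO(1/\eps)$. This leaves the questions of~\cite{HZL24} unanswered in the case where drift matters:
\begin{itemize}
\item[1)] {\em Do local updates save communication over batching when the critic is nonlinear?}
\item[2)] {\em How much can any protocol save?}
\end{itemize}

\smallskip
2) {\bf Technical Challenges:}
\begin{itemize}
\item {\em No similarity between agents.} For general heterogeneous nonconvex objectives, local steps do not improve the $1/\eps$ rate of first-order methods~\cite{PWW22}. The known gains require the local Hessians to be close. Here they can differ by a constant.
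\item {\em Arbitrary messages.} Lower bounds in distributed optimization usually restrict what is sent~\cite{AS15,PWW22}. In MARL-PE, agents can send sketches of their rewards. When the critic has more parameters than there are samples, one message holds all rewards. A useful lower bound must count bits and must hold in low dimension.
\item {\em Limited reward energy.} The agents share the critic and the states. All private information sits in bounded rewards, so a hard instance with many private pieces can give each piece only a small amplitude.
\end{itemize}

\smallskip
3) {\bf Main Results and Contribution:}
\begin{itemize}
\item We give an algorithm in which agents take local steps on a common {\em surrogate reward}. It takes $K=\Theta(\eps^{-1/3})$ steps between exchanges and needs $\tO(\eps^{-2/3})$ rounds (Theorem~\ref{thm:up}). It covers the value error, the Bellman error and the projected Bellman error. The reason for the gain is that whenever the surrogate misleads the agents, they learn a component of the team reward, and this cannot happen often.
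\item For smoothness of order $\nu$, the rate improves to $\eps^{-\nu/(2\nu-1)}$. We prove that this exponent is optimal for every $\nu\ge2$, among all protocols with polynomially many critic evaluations (Theorem~\ref{thm:low}). The lower bound holds for the value error and for the Bellman error.
\item We show that a limit on evaluations is necessary. Without one, the rate for $\nu=2$ drops to $\tO(\eps^{-1/2})$ (Proposition~\ref{prop:global}).
\end{itemize}

Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:model} sets up the problem. Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:ana} states and discusses the results, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{Related Work}\label{sec:rel}

{\bf 1) Multi-agent policy evaluation:}
Consensus-based TD with one exchange per sample is analyzed in~\cite{ZYL18,DMR19}, batching in~\cite{HLL22}, and local TD in~\cite{HZL24}. Chen, Zhou and Chen~\cite{CZC21} obtain $\cO(\log(1/\eps))$ rounds of parameter exchange for discounted linear problems. Liu and Olshevsky~\cite{LO23} analyze a single final averaging step for agents with independent trajectories. All of these finite-time results concern linear critics. For nonlinear critics, the projected Bellman error of Maei et al.~\cite{MSB09} is a standard objective. The closest work to ours is that of Zhang et al.~\cite{ZLL21}, who minimize its empirical version over a network by gradient tracking. In our normalization they use $\cO(1/\eps)$ rounds.

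\smallskip
{\bf 2) Surrogate models and lower bounds in optimization:}
Descending on a model that matches the objective at an anchor point is classical~\cite{ADL98}, and it underlies similarity-based distributed methods~\cite{SSZ14}. We combine this with an energy-increment argument of the kind used for weak regularity~\cite{FK99}. Private multiplicative weights~\cite{HR10} likewise bounds how often a synthetic model can be wrong.

Carmon et al.~\cite{CDH20} proved the $\Omega(1/\eps)$ query bound for first-order methods. Hidden-path constructions in low dimension appear in~\cite{Vav93,BM20}, and communication bounds for discrete local search in~\cite{BDN19}. Recent preprints~\cite{P1,P2,P3} obtain sharp query bounds in fixed dimension, with tools that include nested paths and the comparison of two runs of an algorithm. Our lower bound also uses these two ideas. Those results concern a single optimizer, and our upper bound shows that their exponent is not the one governing communication. What we add is a way to lock each step of a nested path with a secret split between the agents' rewards, together with a direct-sum bound for these secrets.

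\section{Distributed Policy Evaluation with Nonlinear Critics}\label{sec:model}

We write $\|\cdot\|$ for Euclidean norms and for the induced operator norms of derivatives. The notation $\tO$, $\widetilde\Theta$ hides logarithmic factors.

\subsection{System Model}

We use the networked multi-agent MDP of~\cite{HZL24}. There are $N\ge2$ agents on a connected graph, a finite state space $\mathcal S$, and a fixed joint policy $\pi$. Every agent observes the states $s_0,s_1,\dots$. Only agent $i$ observes $r^i_{t+1}=r^i(s_t,a_t)$. The team reward is $\bar r=\frac1N\sum_ir^i$, its long-run average is $J$, and $V^\pi(s)=\sum_{t\ge1}\E[\bar r_t-J\mid s_0=s]$. A critic is a family of functions $V_w:\mathcal S\to\R$ with $w\in\R^p$.

Fix a window length $H\ge1$. Draw $s_0$ from the stationary distribution $d$, and put $z=(s_0,\dots,s_H)$ and $y=\sum_{t=1}^H\bar r_t$.

\begin{definition}[PE objective]
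A PE objective has the form
\begin{equation}\label{eq:F}
F(w)=\Lambda\big(\E[a_w(z)],\ \E[y\,c_w(z)]\big)+\Omega(w).
\end{equation}
Here $\Lambda$ and the vector-valued maps $a_w$, $c_w$ are available to all agents, and $c_w(z)\in\R^q$. The term $\Omega(w)=\frac12\sum_j\lambda_jw_j^2$, with $\lambda_j\in[0,1]$, is an optional weight decay. A point $w$ is {\em $\eps$-stationary} if $\|\nabla F(w)\|^2\le\eps$.
\end{definition}

Up to additive constants, the usual losses have this form. Let $D_w=V_w(s_1)-V_w(s_0)$, and evaluate $V_w$ and $\nabla V_w$ at $s_0$ below.
\begin{itemize}
\item The {\em mean squared value error} (MSVE) is $\frac12\Var_d(V_w-\E[y\mid s_0])$. Take $a_w=(V_w^2,V_w)$ and $c_w=(V_w,1)$. As $H$ grows, $\E[y\mid s_0]-HJ$ converges geometrically to $V^\pi$.
\item The {\em mean squared Bellman error} (MSBE), the metric in the navigation experiments of~\cite{HZL24}, is $\frac12\E(\bar r_1-J+D_w)^2$. Take $H=1$, $a_w=D_w^2$ and $c_w=D_w$.
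\item The {\em mean squared projected Bellman error} (MSPBE) with ridge $\iota>0$ is $\frac12h^\top(\Sigma+\iota I)^{-1}h$. Here $h=\E[(\bar r_1-J+D_w)\nabla V_w]$ is the expected TD update and $\Sigma=\E[\nabla V_w\nabla V_w^\top]$. Take $H=1$, $a_w=(\nabla V_w\nabla V_w^\top,\nabla V_w,D_w\nabla V_w)$ and $c_w=(\nabla V_w,1)$. The discounted version is similar.
\end{itemize}
In each case $q\le p+1$.

\subsection{Technical Assumptions}

\begin{assumption}\label{as:mix}
The state chain is irreducible and aperiodic. After $\tau$ steps from any state, its law is within total variation $1/4$ of $d$.
\end{assumption}

\begin{assumption}\label{as:r}
All rewards lie in $[-1,1]$.
\end{assumption}

\begin{assumption}\label{as:A}
The consensus matrix $A$ is doubly stochastic, is supported on the graph, and has $\sigma:=\|A-\mathbf 1\mathbf 1^\top/N\|<1$.
\end{assumption}

\begin{assumption}[Smoothness of order $\nu\ge2$]\label{as:sm}
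For each $z$, the maps $w\mapsto a_w(z)$ and $w\mapsto c_w(z)$ are $C^\nu$, with derivatives of orders $0,\dots,\nu$ bounded by $G$. There is a convex set $\mathcal U$ containing all values $a_w(z)$ such that $\Lambda$ is $C^{\nu+1}$ near $\mathcal U\times\{b:\|b\|\le2GH\}$. On this set, its derivatives of orders $0,\dots,\nu+1$ are bounded by $G'$.
\end{assumption}

The first three assumptions correspond to those of~\cite{HZL24}. The fourth replaces linearity. It holds for the MSVE and MSBE when $V_w$ is bounded and has $\nu$ bounded derivatives, and for the MSPBE when it has $\nu+1$. The agents know $N$ and the parameters in the assumptions. In the upper bounds, constants depend only on $G,G',H,\nu$.

\section{Decentralized Policy Evaluation with Local Surrogate Updates}\label{sec:alg}

Fix $\eps,\delta\in(0,1)$. The agents first record $m$ windows $z_1,\dots,z_m$ from one trajectory, skipping $\tau\lceil\log_2(2m/\delta)\rceil$ steps before each. Let $\mathbf y^i\in\R^m$ list agent $i$'s reward sums over these windows, divided by $\sqrt m$. Then $\bar{\mathbf y}=\frac1N\sum_i\mathbf y^i$ has norm at most $H$.

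Let $\bar a(w)=\frac1m\sum_ka_w(z_k)$, and let $C(w)\in\R^{q\times m}$ have columns $c_w(z_k)/\sqrt m$. For any $\mathbf y\in\R^m$ with $\|\mathbf y\|\le 2H$, define
\[
\hF(w;\mathbf y)=\Lambda\big(\bar a(w),C(w)\mathbf y\big)+\Omega(w).
\]
The empirical objective is $\hF(\cdot;\bar{\mathbf y})$. Because the states are shared, $\bar{\mathbf y}$ is the only part of it that an agent lacks.

All agents keep the same subspace $E\subseteq\R^m$ and the same {\em surrogate reward} $\hat{\mathbf y}\in E$. Up to rounding, $\hat{\mathbf y}$ is the orthogonal projection $P_E\bar{\mathbf y}$. Two routines update this pair.

\smallskip
\textsc{Measure} takes a list of vectors in $\R^m$. Every agent runs Gram--Schmidt on the list against $E$ and obtains the same new orthonormal vectors $e_1,\dots,e_k$. Agent $i$ rounds each $\langle e_j,\mathbf y^i\rangle$ to the nearest multiple of a precision $\varrho$. By consensus, the agents compute the averages $\alpha_j$ of these rounded numbers exactly. They add $\sum_j\alpha_je_j$ to $\hat{\mathbf y}$ and add the $e_j$ to $E$.

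\smallskip
\textsc{Match}$(w)$ makes the surrogate objective correct to order $\nu-1$ at $w$.
\begin{itemize}
\item If $\nu=2$, it measures the rows of $C(w)$. It then computes $\omega=\partial_b\Lambda(\bar a(w),C(w)\hat{\mathbf y})$, where $b$ is the second argument of $\Lambda$, and measures $\partial_jC(w)^\top\omega$ for $j=1,\dots,p$. This uses at most $k_2=p+q$ numbers.
\item If $\nu\ge3$, it measures the rows of all partial derivatives of $C$ at $w$ of order at most $\nu-1$. This uses at most $k_\nu=q\binom{p+\nu-1}{\nu-1}$ numbers.
\end{itemize}

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\Input{Windows $z_1,\dots,z_m$, private vector $\mathbf y^i$, tolerance $g$, step length $\beta$, local step number $K$}
$E\leftarrow\{0\}$, $\hat{\mathbf y}\leftarrow0$, $w\leftarrow0$; \textsc{Match}$(w)$\;
\For{phase $l=0,1,\dots$}{
 $v\leftarrow w$\;
 \For{$k=0,\dots,K-1$}{
  \lIf{$\|\nabla\hF(v;\hat{\mathbf y})\|\le g/2$}{leave the inner loop}
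  Local update: $v\leftarrow v-\beta\,\nabla\hF(v;\hat{\mathbf y})/\|\nabla\hF(v;\hat{\mathbf y})\|$\;
 }
 Consensus update: \textsc{Match}$(v)$\;
 \lIf{$\|\nabla\hF(v;\hat{\mathbf y})\|\le g$}{\Return $v$}
 \lIf{$\hF(v;\hat{\mathbf y})\le\hF(w;\hat{\mathbf y})-gK\beta/8$}{accept the phase and set $w\leftarrow v$}
}
\caption{Decentralized PE with local surrogate updates (at each agent $i$)}\label{alg}
\end{algorithm}

Algorithm~\ref{alg} has the two loops of local TD, and it communicates only inside \textsc{Match}. Its local steps use the surrogate reward in place of the agent's own reward. All agents therefore hold identical iterates, and the error of the surrogate takes the place of agent drift.

\section{Convergence Analysis and Matching Lower Bound}\label{sec:ana}

\subsection{Supporting Lemmas}

The first lemma says that close rewards give objectives with close derivatives.

\begin{lemma}\label{lem:sm}
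There is a constant $M\ge1$ such that, for all $w$, all $\|\mathbf y\|,\|\mathbf y'\|\le2H$ and all $0\le j\le\nu$,
\[
\|\nabla^2\hF(w;\mathbf y)\|\le M,\qquad
\|\nabla^j\hF(w;\mathbf y)-\nabla^j\hF(w;\mathbf y')\|\le M\|\mathbf y-\mathbf y'\|.
\]
\end{lemma}

From now on we set
\[
g=\frac{\sqrt\eps}2,\qquad \beta=\frac g{2M},\qquad \varrho=\frac{\sqrt\eps}{4M\sqrt m},\qquad \ell=K\beta .
\]

\begin{lemma}\label{lem:match}
Each call of \textsc{Match} takes $\cO(\log(Nm/\eps)/(1-\sigma))$ rounds, with messages of at most $k_\nu$ numbers of logarithmic bit length. Moreover, for each run there is a vector $\tilde{\mathbf y}$ with $\|\tilde{\mathbf y}-\bar{\mathbf y}\|\le\sqrt\eps/(8M)$ such that:
\begin{itemize}
\item[(a)] $\hat{\mathbf y}=P_E\tilde{\mathbf y}$ throughout the run;
\item[(b)] at all times after \textsc{Match}$(w)$, the functions $\hF(\cdot;\hat{\mathbf y})$ and $f:=\hF(\cdot;\tilde{\mathbf y})$ have the same derivatives of orders $0,\dots,\nu-1$ at $w$.
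\end{itemize}
\end{lemma}

The next lemma is the core of the upper bound. Each phase either lowers the objective or reveals a sizable component of the reward vector.

\begin{lemma}\label{lem:phase}
Algorithm~\ref{alg} returns a point $v$ with $\|\nabla f(v)\|\le g$ and $\|v\|\le16G'/g+\ell$. The number $L$ of phases satisfies
\begin{equation}\label{eq:L}
L\le1+\frac{16G'}{g\ell}+\frac{256H^2M^2\ell^{2\nu-2}}{g^2}.
\end{equation}
\end{lemma}

The last lemma passes from the batch to the population.

\begin{lemma}\label{lem:unif}
For every constant $C_1$ there is a constant $C_2$ such that, with probability at least $1-\delta$, all $w$ with $\|w\|\le C_1/\sqrt\eps$ satisfy
\[
|\hF(w;\bar{\mathbf y})-F(w)|+\|\nabla\hF(w;\bar{\mathbf y})-\nabla F(w)\|
\le C_2\sqrt{\frac{p\log(2/\eps)+\log(2/\delta)}m}+\frac{\sqrt\eps}8 .
\]
\end{lemma}

\subsection{Main Results}

\begin{theorem}[Upper bound]\label{thm:up}
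Let Assumptions~\ref{as:mix}--\ref{as:sm} hold. Run Algorithm~\ref{alg} with
\[
K=\big\lceil\eps^{-(\nu-1)/(2\nu-1)}\big\rceil,\qquad
m=\big\lceil C\,(p\log(2/\eps)+\log(2/\delta))/\eps\big\rceil,
\]
where $C$ is a large enough constant. With probability at least $1-\delta$, all agents return the same $\eps$-stationary point of $F$. The algorithm uses
\[
\tO\Big(\frac{\tau p}{\eps}\Big)\ \text{samples}\qquad\text{and}\qquad
\tO\Big(\frac{\eps^{-\nu/(2\nu-1)}}{1-\sigma}\Big)\ \text{rounds},
\]
with messages of $\tO(k_\nu)$ bits. Each agent evaluates the critic at $\cO(1/\eps)$ parameter values. In particular, for $\nu=2$ it uses $\tO(\eps^{-2/3}/(1-\sigma))$ rounds with messages of $p+q$ numbers.
\end{theorem}

For the lower bound we allow much more general protocols.

\begin{definition}[$(Q,B)$-protocol]
Split the agents into two groups, each of size at least $N/3$. Every agent knows the transition kernel, $\Omega$, and its own reward function. The agents have unlimited samples and shared randomness. The critic is a black box: a {\em query} at $w$ returns $V_w(s)$ and all its derivatives in $w$, for all states $s$. A $(Q,B)$-protocol is any interactive protocol that makes at most $Q$ queries in total and exchanges at most $B$ bits between the groups. A designated agent outputs a point, which counts as one of the queries. All other computation, and all communication within a group, is free. As usual, a group learns about the other only through the exchanged bits.
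\end{definition}

\begin{theorem}[Lower bound]\label{thm:low}
For every $\nu\ge2$ there are constants $G,G',c,C>0$ with the following property. Suppose $p\ge C\log(Q/\eps)$, $\eps\le c$ and $\eps p\log(p/\eps)\le c$. Suppose a $(Q,B)$-protocol returns an $\eps$-stationary point with probability at least $1/2$ on every MSVE instance with $p$ parameters that satisfies Assumptions~\ref{as:mix}--\ref{as:sm} with $\tau=H=1$. Then
\[
B\ \ge\ c\,p\,\big(\eps\,p\log(p/\eps)\big)^{-\nu/(2\nu-1)} .
\]
The same holds for the MSBE.
\end{theorem}

Taking $p$ logarithmic in the two theorems gives the optimal rate.

\begin{corollary}
Fix a network, an order $\nu\ge2$ and a query budget $Q=\eps^{-k}$ with $k\ge2$. Let $p$ be a large enough multiple of $\log(1/\eps)$, and let $G,G'$ be as in Theorem~\ref{thm:low}. As $\eps\to0$, the number of bits needed to find an $\eps$-stationary point of the MSVE or the MSBE is
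\[
\widetilde\Theta\big(\eps^{-\nu/(2\nu-1)}\big).
\]
The same is true of the number of rounds with messages of polylogarithmic size. This rate is attained with $\tO(\tau/\eps)$ samples.
\end{corollary}

The query budget cannot be removed from this statement.

\begin{proposition}\label{prop:global}
Let Assumptions~\ref{as:mix}--\ref{as:sm} hold with $\nu=2$, and allow any finite number of critic evaluations. With the samples of Theorem~\ref{thm:up}, the agents can find an $\eps$-stationary point with probability at least $1-2\delta$ in $\tO(\eps^{-1/2}/(1-\sigma))$ rounds, using messages of $p+q$ numbers.
\end{proposition}

\subsection{Discussion}

{\bf 1) Comparison with batching:}
A batching method sees the objective and its gradient at one point per phase. For $\nu=2$ and unrestricted $p$, such a method needs $\Omega(1/\eps)$ phases~\cite{CDH20}. The hard functions in~\cite{CDH20} consist of weight decay plus a function $\varphi$ with bounded value, gradient and Hessian. Up to a constant factor, they are MSVE objectives for the critic $\sqrt{1+2\alpha\varphi}\,\chi_*$, in the notation of Appendix~\ref{app:embed}. Local updates thus improve the worst-case round complexity by a factor of $\eps^{-1/3}$, up to logarithms. The total number of gradient steps, $KL=\cO(1/\eps)$, does not increase.

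{\bf 2) Comparison with linear local TD:}
The exponents $\nu/(2\nu-1)=2/3,\,3/5,\,4/7,\dots$ decrease to $1/2$. So the rate in~\cite{HZL24}, although improvable for linear critics, is the limit of the optimal rates for nonlinear ones. Table~\ref{tab} collects the rates.

{\bf 3) Scope:}
The guarantees concern stationary points, as in~\cite{ZLL21}. They are tight in $\eps$, and we do not claim tightness in $p$ or in the network parameters. The lower bound is not proved for the MSPBE specifically. Algorithm~\ref{alg} stores the batch and a basis of $E$, which takes polynomial memory but more than TD uses.

\begin{table}[ht]
\centering
\caption{Dependence on $\eps$. The linear rows refer to squared parameter error. The last row holds for any number of samples and polynomially many critic evaluations.}\label{tab}
\begin{tabular}{l|c|c|c}
\hline
Approach & Critic & Samples & Rounds\\ \hline
Local TD~\cite{HZL24} & linear & $\tO(1/\eps)$ & $\tO(\eps^{-1/2})$\\
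Final averaging~\cite{CZC21} & linear & $\tO(1/\eps)$ & $\cO(\log(1/\eps))$\\ \hline
Gradient tracking~\cite{ZLL21} & nonlinear & fixed batch & $\cO(1/\eps)$\\
Batching & $\nu=2$ & $\tO(1/\eps)$ & $\tO(1/\eps)$\\
Theorem~\ref{thm:up} & $\nu=2$ & $\tO(1/\eps)$ & $\tO(\eps^{-2/3})$\\
Theorem~\ref{thm:up} & order $\nu$ & $\tO(1/\eps)$ & $\tO(\eps^{-\nu/(2\nu-1)})$\\
Theorem~\ref{thm:low} & order $\nu$ & any & $\widetilde\Omega(\eps^{-\nu/(2\nu-1)})$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

We studied how much communication local updates can save in fully decentralized MARL-PE with a nonlinear critic. For smoothness of order $\nu$ and polynomially many critic evaluations, the optimal communication complexity is $\widetilde\Theta(\eps^{-\nu/(2\nu-1)})$. Local updates on a shared surrogate reward attain it with $\tO(1/\eps)$ samples and need no similarity between the agents' rewards. The optimal dependence on the number of parameters remains open, as does the exact rate with unlimited local computation.

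\appendix

\section{Proofs of the Upper Bounds}

\subsection{Proof of Lemma~\ref{lem:sm}}

For $0\le j\le\nu$ we have $\|\nabla^j\bar a\|\le G$. By Cauchy--Schwarz,
\[
\|\nabla^j(C(w)\mathbf y)\|\le G\sum_k|\mathbf y_k|/\sqrt m\le G\|\mathbf y\|.
\]
So for $\|\mathbf y\|\le2H$, the arguments of $\Lambda$ lie in the set of Assumption~\ref{as:sm}, and the chain rule bounds $\nabla^2\hF$ by a constant. The derivative of $\hF$ in $\mathbf y$ along a vector $\mathbf e$ is $\langle\partial_b\Lambda(\bar a(w),C(w)\mathbf y),C(w)\mathbf e\rangle$. By the chain and product rules, its derivatives in $w$ of order at most $\nu$ are bounded by a constant times $\|\mathbf e\|$. Integrating along the segment from $\mathbf y'$ to $\mathbf y$ gives the second bound. \qed

\subsection{Proof of Lemma~\ref{lem:match}}

In units of $\varrho$, the agents must average integers of size at most $H/\varrho+1$. The average is a multiple of $1/N$. After $T$ multiplications by $A$, each agent is within $\sigma^T\sqrt N(H/\varrho+1)$ of it. This is less than $1/(4N)$ for some $T=\cO(\log(Nm/\eps)/(1-\sigma))$. Since $A$ is stochastic, rounding every message to precision $1/(4NT)$ adds error at most $1/(8N)$. Rounding the result to the nearest multiple of $1/N$ therefore gives the exact average.

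Over the whole run, at most $m$ orthonormal vectors $e$ are measured. The average $\alpha_e$ obtained for $e$ satisfies $|\alpha_e-\langle e,\bar{\mathbf y}\rangle|\le\varrho/2$. Put
\[
\tilde{\mathbf y}=\bar{\mathbf y}+\sum_e\big(\alpha_e-\langle e,\bar{\mathbf y}\rangle\big)e .
\]
Then $\|\tilde{\mathbf y}-\bar{\mathbf y}\|\le\varrho\sqrt m/2=\sqrt\eps/(8M)$, and $\langle e,\tilde{\mathbf y}\rangle=\alpha_e$ for every measured $e$. This proves (a). It also shows $\|\hat{\mathbf y}\|\le\|\tilde{\mathbf y}\|\le2H$.

By (a), $\tilde{\mathbf y}-\hat{\mathbf y}$ is orthogonal to every vector measured so far. For $\nu\ge3$, it follows that $C(\cdot)\hat{\mathbf y}$ and $C(\cdot)\tilde{\mathbf y}$ agree to order $\nu-1$ at $w$, which gives (b). For $\nu=2$, we have $C(w)\hat{\mathbf y}=C(w)\tilde{\mathbf y}$ from the first measurement on. So $\Lambda$ and its gradient are evaluated at the same point for both vectors, and $\partial_b\Lambda=\omega$ there. The only other dependence of $\partial_j\hF(w;\mathbf y)$ on $\mathbf y$ is through $\langle\partial_jC(w)^\top\omega,\mathbf y\rangle$, which the second measurement fixes. \qed

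\subsection{Proof of Lemma~\ref{lem:phase}}

Let $\hat{\mathbf y}_l$ be the surrogate at the start of phase $l$. Put $f_l=\hF(\cdot;\hat{\mathbf y}_l)$ and $\Delta_l=\|\hat{\mathbf y}_{l+1}-\hat{\mathbf y}_l\|$. The surrogates are projections of $\tilde{\mathbf y}$ onto increasing subspaces. Their increments are therefore orthogonal, and
\begin{equation}\label{eq:energy}
\sum_l\Delta_l^2\le\|\tilde{\mathbf y}\|^2\le4H^2 .
\end{equation}

Let $w$ and $v$ be the start and end points of the inner loop in phase $l$, so that $\|v-w\|\le\ell$. The point $w$ was matched before this phase. By Lemma~\ref{lem:match}(b), the derivatives of $f_{l+1}-f_l$ of orders $0,\dots,\nu-1$ vanish at $w$, and $f_l(w)=f(w)$. By Lemma~\ref{lem:sm}, its $\nu$-th derivative is at most $M\Delta_l$ everywhere. Also, $f_{l+1}$ and $f$ have the same value and gradient at $v$. Taylor's theorem now gives
\begin{equation}\label{eq:taylor}
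|f(v)-f_l(v)|\le M\Delta_l\ell^\nu,\qquad
\|\nabla f(v)-\nabla f_l(v)\|\le M\Delta_l\ell^{\nu-1}.
\end{equation}
These bounds involve only the increment $\Delta_l$, and not the full error $\|\tilde{\mathbf y}-\hat{\mathbf y}_l\|$. By Lemma~\ref{lem:match}(b), the two tests at the end of the phase are tests on $f$ itself.

Call phase $l$ {\em informative} if $M\Delta_l\ell^{\nu-1}>g/8$. By~\eqref{eq:energy}, at most $256H^2M^2\ell^{2\nu-2}/g^2$ phases are informative. Consider any other phase.
\begin{itemize}
\item If the inner loop was left early, then $\|\nabla f_l(v)\|\le g/2$. By~\eqref{eq:taylor}, $\|\nabla f(v)\|\le g$, and the algorithm stops.
\item Otherwise each of the $K$ steps lowered $f_l$ by at least $\beta g/2-M\beta^2/2=\beta g/4$. By~\eqref{eq:taylor}, $f(v)\le f(w)-g\ell/4+g\ell/8$, and the phase is accepted.
\end{itemize}
The point $w$ changes only in accepted phases, and each of these lowers $f$ by at least $g\ell/8$. Since $f(0)-\inf f\le2G'$, at most $16G'/(g\ell)$ phases are accepted. This proves~\eqref{eq:L}. Each accepted phase moves $w$ by at most $\ell$, which gives the bound on $\|v\|$. \qed

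\subsection{Proof of Lemma~\ref{lem:unif}}

After $k\tau$ steps, the chain is within total variation $2^{-k}$ of $d$~\cite[Section 4.5]{LP17}. So, given the earlier windows, each window starts within $\delta/(2m)$ of stationarity. At a cost of $\delta/2$ in probability, we may treat the windows as independent and stationary.

For a unit vector $e\in\R^p$, let
\[
X_{w,e}=\big(a_w(z),\ y\,c_w(z),\ \nabla a_w(z)[e],\ y\,\nabla c_w(z)[e]\big).
\]
This vector has norm at most $2GH$ and is Lipschitz in $(w,e)$ with a constant depending only on $G,H$. The expected distance of its sample mean from its mean is at most $2GH/\sqrt m$. By the bounded differences inequality, this distance exceeds $2GH(1+\sqrt{2x})/\sqrt m$ with probability at most $\exp(-x)$.

Take a union bound over a $c\sqrt\eps$-net of the pairs $(w,e)$, whose log-cardinality is $\cO(p\log(2/\eps))$. By the chain rule, the value of $F-\Omega$ and its derivative along $e$ are Lipschitz functions of $\E X_{w,e}$. The same functions of the sample mean give these quantities for $\hF(\cdot;\bar{\mathbf y})-\Omega$. For a small constant $c$, the net contributes error at most $\sqrt\eps/8$. \qed

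\subsection{Proof of Theorem~\ref{thm:up}}

The choice of $K$ gives $\ell=\Theta(g^{1/(2\nu-1)})$. Both nonconstant terms in~\eqref{eq:L} are then $\cO(g^{-2\nu/(2\nu-1)})$. Hence $L=\cO(\eps^{-\nu/(2\nu-1)})$ and $KL=\cO(1/\eps)$. Lemma~\ref{lem:match} gives the number of rounds and the message size. The number of samples is $m(H+\tau\lceil\log_2(2m/\delta)\rceil)$.

The output satisfies $\|v\|=\cO(1/\sqrt\eps)$, with a constant that does not depend on $m$. For $C$ large, the bound in Lemma~\ref{lem:unif} is at most $\sqrt\eps/4$. Together with Lemmas~\ref{lem:sm}--\ref{lem:phase}, this gives
\[
\|\nabla F(v)\|\le\|\nabla f(v)\|+M\|\tilde{\mathbf y}-\bar{\mathbf y}\|+\frac{\sqrt\eps}4\le\sqrt\eps . \qquad\qed
\]

\subsection{Proof of Proposition~\ref{prop:global}}

The agents begin by measuring the first $m_0=\lceil m\sqrt\eps\rceil$ coordinate vectors, $p$ at a time. This takes $\tO(\eps^{-1/2})$ calls of \textsc{Measure}. It reveals the team reward sums of the first $m_0$ windows to accuracy $\sqrt\eps$. Let $F_0$ be the empirical objective computed from these values. Apply Lemma~\ref{lem:unif} to both batches. With probability at least $1-2\delta$, we get $|F_0-f|=\cO(\eps^{1/4})$ on the ball of radius $C_1/\sqrt\eps$, where $C_1$ is a large constant.

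The function $F_0(w)+g\|w\|/16$ has a global minimizer of norm at most $32G'/g$. By grid search in this ball, all agents find the same point $w_0$ that minimizes it to within $\eps^{1/4}$. They run Algorithm~\ref{alg} from $w_0$ with $K=\lceil\eps^{-1/4}\rceil$, keeping the current $E$ and $\hat{\mathbf y}$. Since $f(w_0)=\cO(1)$, the proof of Lemma~\ref{lem:phase} keeps all iterates within radius $\cO(1/g)$. If $w$ is reached after $j$ accepted phases, then
\[
\frac{jg\ell}8\le f(w_0)-f(w)\le\cO(\eps^{1/4})+\frac{g\|w-w_0\|}{16}\le\cO(\eps^{1/4})+\frac{jg\ell}{16}.
\]
As $\ell=\Theta(\eps^{1/4})$, this gives $j=\cO(\eps^{-1/2})$. The number of informative phases is $\cO(\ell^2/g^2)=\cO(\eps^{-1/2})$. The output is $\eps$-stationary as in Theorem~\ref{thm:up}. \qed

\section{Proof of the Lower Bound}

We build an objective whose stationary points lie behind $D^2$ locks. Opening a lock requires a password in $\R^\kappa$, and the rewards of each group contain only one share of it. Throughout this appendix, constants depend only on $\nu$.

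\subsection{Locks and chains}

Fix nonincreasing $C^\infty$ functions $\xi,\psi:[0,\infty)\to[0,\infty)$ with these properties:
\begin{itemize}
\item $\xi=1$ on $[0,\frac1{10}]$ and $\xi=0$ on $[\frac15,\infty)$;
\item $\psi$ is constant near $0$, vanishes on $[3,\infty)$, and has $\psi'\le-2$ on $[\frac1{20},2]$.
\end{itemize}
Let $\Pi(v)=\varsigma(\|v\|)v/\|v\|$, where $\varsigma$ is smooth, $\varsigma(\rho)=\rho$ on $[0,3]$, $0\le\varsigma'\le1$, and $\varsigma$ is constant on $[4,\infty)$. Then $\Pi$ is $1$-Lipschitz. The maps $\Pi$, $\xi(\|\cdot\|)$ and $\psi(\|\cdot\|)$ have derivatives of orders $0,\dots,\nu$ bounded independently of the dimension.

\begin{definition}
Let $\Omega$ be a nonnegative diagonal quadratic form. A pair of smooth functions $(\varphi,o)$ with $0\le o\le1$ is a {\em $\gamma$-lock for $\Omega$} if, for all $c\ge0$ and all $v$,
\[
\|\nabla(\Omega+\varphi-c\,o)(v)\|<\gamma\quad\Longrightarrow\quad o(v)=1 .
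\]
We call $\varphi$ the potential and $o$ the indicator.
\end{definition}

{\bf Basic locks.} For a {\em password} $\eta\in\R^\kappa$ with $\|\eta\|\le1$, let
\[
\varphi(v)=-\langle\eta,\Pi(v)\rangle,\qquad o(v)=\xi(\|v-\eta\|).
\]
This is a $\frac1{10}$-lock for $\frac12\|v\|^2$. Indeed, for $\|v\|\le3$ the gradient in the definition is $v-\eta$ times a scalar that is at least $1$. For $\|v\|>3$, the indicator vanishes near $v$ and the gradient has norm at least $2$.

\smallskip
{\bf Chaining.} Let $(\varphi_j,o_j)$, $1\le j\le D$, be $\gamma$-locks for the same $\Omega$, with $\gamma\le1$ and $|\varphi_j|\le C_0$. Let $u_1,\dots,u_D\in\R^\kappa$ be unit vectors, called {\em keys}. We combine these into one lock. Its variables are a time $t\in\R$, five registers $x^0,\dots,x^4\in\R^\kappa$, and four registers $v^0,\dots,v^3$ in the domain of the given locks. Registers are reused: write $v_j=v^{j\bmod4}$ for all $j$, $x_j=x^{j\bmod4}$ for $j<D$, and $x_D=x^4$. Put
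\[
\xi_j=\xi(\|x_j-u_j\|),\qquad \mu_j=\xi(2\|x_j-u_j\|),\qquad \psi_j=\psi(\|x_j-u_j\|),
\]
and set $\xi_0=\mu_0=1$ and $\xi_{D+1}=0$. Note that $\mu_j>0$ implies $\xi_j=1$.

Let $t_j=D+j$. Choose the following smooth functions of $t$, with derivatives of orders $1,\dots,\nu$ bounded by constants.
\begin{itemize}
\item A partition of unity $\theta_0,\dots,\theta_D$, with $\theta_0=1$ for $t\le t_0$ and $\theta_D=1$ for $t\ge t_D$. On $[t_j,t_{j+1}]$, only $\theta_j$ and $\theta_{j+1}$ are nonzero.
\item Cutoffs $\zeta_j(t)=\zeta(t-t_j)$, where $0\le\zeta\le1$, $\zeta=1$ on $[-1,1]$, and $\zeta=0$ outside $(-2,2)$.
\item A depth $W$ with $0\le W'\le3$ and $W'=3$ on $[-D,2D]$. It is zero for $t\le-D-1$ and constant for $t\ge2D+1$.
\end{itemize}
With $\Gamma=1+4\|\zeta'\|_\infty(C_0+2\psi(0))$, define
\begin{align}
\varphi^+&=\frac1D\Big\{-\Gamma W\sum_{j=0}^D\theta_j\mu_j+\sum_{j=1}^D\zeta_j\Big[\varphi_j(v_j)-\big(\xi_{j-1}o_j(v_j)+\xi_{j+1}\big)\psi_j\Big]\Big\},\label{eq:chain}\\
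\Omega^+&=\frac1D\Big\{\frac{\Gamma t^2}{2D}+\frac12\sum_{a=0}^4\|x^a\|^2+\sum_{a=0}^3\Omega(v^a)\Big\},\qquad o^+=\xi_D .\nonumber
\end{align}
Descent moves $t$ forward while the current key is held, and backward otherwise. Holding key $j-1$ and opening lock $j$ switches on the term $\psi_j$, which leads to key $j$. The term $\xi_{j+1}\psi_j$ serves to exclude saddle points.

\begin{lemma}\label{lem:chain}
The pair $(\varphi^+,o^+)$ is a $(\gamma/D)$-lock for $\Omega^+$. Suppose also that $C_0=\cO(1)$ and that the derivatives of $\varphi_j,o_j$ of orders $1,\dots,\nu$ are $\cO(D)$. Then the derivatives of $\varphi^+,o^+$ of orders $0,\dots,\nu$ are $\cO(1)$.
\end{lemma}

\begin{proof}
Near any point, only a constant number of terms in~\eqref{eq:chain} are nonzero. Each contains at most one factor $W$, $\varphi_j$ or $o_j$, whose derivatives of orders $0,\dots,\nu$ are $\cO(D)$. All other factors have bounded derivatives. This proves the second claim.

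For the first, let $U=D(\Omega^++\varphi^+-c\,o^+)$ with $c\ge0$. Consider a point where $\|\nabla U\|<\gamma\le1$.

{\em Step 1: if $1\le j\le D$ and $|t-t_j|\le1$, then $o_j(v_j)=1$.}
At such $t$ we have $\zeta_j=1$, and $\zeta_k=0$ for $|k-j|\ge3$. As a function of the register $v_j$, therefore, $U$ equals $\Omega+\varphi_j-(\xi_{j-1}\psi_j)o_j$ plus a constant. The lock property applies.

{\em Step 2: if in addition $\xi_{j-1}=1$ or $\xi_{j+1}=1$, then $\mu_j=1$.}
The nonzero terms of~\eqref{eq:chain} involve only keys $j-3,\dots,j+3$, and $o^+$ involves only $x^4$. So key $j$ is the only key acting on the register $x_j$. As a function of this register,
\[
U=\tfrac12\|x_j\|^2-c_1\psi_j-c_2\xi_j-c_3\mu_j+\text{const},
\]
where $c_2,c_3\ge0$, and $c_1=\xi_{j-1}o_j+\xi_{j+1}\ge1$ by Step 1. Let $\rho=\|x_j-u_j\|$. If $\rho\ge\frac1{20}$, the derivative of $U$ along $(x_j-u_j)/\rho$ is at least $\rho-1+2\cdot\mathbf 1\{\rho\le2\}\ge1$. This is impossible, so $\rho<\frac1{20}$ and $\mu_j=1$.

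{\em Step 3: the time derivative.}
The $t$-derivative of the second sum in~\eqref{eq:chain} is at most $\Gamma-1$ in absolute value. Since $|\partial_tU|<1$, the quantity
\[
Y=\frac tD-\partial_t\Big(W\sum_j\theta_j\mu_j\Big)
\]
satisfies $|Y|<1$. We check three ranges of $t$.
\begin{itemize}
\item If $t\le D$, then $Y=t/D-W'\le-1$, a contradiction.
\item Let $t\in[t_j,t_{j+1}]$ with $0\le j<D$. By Step 2, $\mu_j>0$ implies $\mu_{j+1}=1$. Likewise $\mu_{j+1}>0$ implies $\mu_j=1$, by Step 2 or because $j=0$. So $\mu_j=\mu_{j+1}\in\{0,1\}$. Then $Y=t/D\ge1$ or $Y=t/D-3\le-1$, a contradiction.
\item If $t\ge2D$ and $\mu_D=0$, then $Y=t/D\ge2$, a contradiction.
\end{itemize}
Hence $\mu_D>0$, and so $o^+=1$.
\end{proof}

\subsection{The hard policy evaluation instance}\label{app:embed}

Let $\kappa=\lfloor(p-5)/41\rfloor$ and $\mathcal C=\{\pm\kappa^{-1/2}\}^\kappa$. The integer $D$ is chosen below. For $1\le i,j\le D$, draw shares $\eta^1_{ij},\eta^2_{ij}$, inner keys $u_{ij}$ and outer keys $u_i$ independently and uniformly from $\mathcal C$. The passwords are $\eta_{ij}=(\eta^1_{ij}+\eta^2_{ij})/2$.

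\smallskip
{\bf Two levels of chaining.}
For each $i$, chain the basic locks with passwords $\eta_{i1},\dots,\eta_{iD}$, using the keys $u_{i1},\dots,u_{iD}$. By Lemma~\ref{lem:chain}, this gives $D$ inner locks with $\gamma=1/(10D)$ and bounded derivatives. Multiply the arguments of these locks, and of their quadratic form, by $D^{1/\nu}$. They become $D^{1/\nu-1}/10$-locks with bounded potentials, and their derivatives up to order $\nu$ are $\cO(D)$.

Now chain the rescaled locks, using the keys $u_1,\dots,u_D$. We obtain a $\gamma_*$-lock $(\varphi_*,o_*)$ for a form $\Omega_*$, where
\[
\gamma_*=\tfrac1{10}D^{-2+1/\nu}.
\]
The derivatives of $\varphi_*$ up to order $\nu$ and the coefficients of $\Omega_*$ are $\cO(1)$. At both levels we take $C_0$ to be a fixed constant, so $\Omega_*$ does not depend on the random choices. The lock has $41$ registers in $\R^\kappa$ and $5$ time variables. Any remaining coordinates of $w\in\R^p$ are unused.

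Separating the potentials of the basic locks gives
\[
\varphi_*=\varphi^0-\sum_{i,j}\langle\eta_{ij},f_{ij}\rangle,\qquad
f_{ij}(w)=D^{-2}\,\zeta_i(t)\,\zeta_j(D^{1/\nu}t')\,\Pi(D^{1/\nu}v).
\]
Here $t$ is the outer time, and $t'$ and $v$ are the inner time and the register used by lock $(i,j)$. We need three facts about this decomposition.
\begin{itemize}
\item The $f_{ij}$ do not depend on any key or password.
\item $\varphi^0$ depends on the passwords only through the indicators of the basic locks.
\item At each $w$, at most $16$ of the $f_{ij}$ have a nonzero value or derivative. Their derivatives of orders $0,\dots,\nu$ are $\cO(1/D)$. Hence those of $\varphi^0$ are $\cO(1)$.
\end{itemize}

\smallskip
{\bf Parameters.}
Let $Z=C_3\sqrt{\log(p/\eps)}$ and $\alpha=c_4/(Z\sqrt\kappa)$, where $C_3$ is a large constant and $c_4$ a small one. Let $D$ be the largest integer with $\alpha\gamma_*>\sqrt\eps$. The hypotheses of Theorem~\ref{thm:low} give $2\le D\le\eps^{-1/3}$ and
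\begin{equation}\label{eq:D}
D^2\ge c'\big(\eps\,p\log(p/\eps)\big)^{-\nu/(2\nu-1)}
\end{equation}
for a constant $c'>0$.

\smallskip
{\bf States and rewards.}
Let $\mathcal S$ be the smallest Boolean cube with at least $\kappa D^2+2$ points. The next state is uniform, whatever the current state and action. Choose $\kappa D^2+1$ distinct nonconstant Walsh characters. They take values $\pm1$, have mean zero and are orthonormal. Arrange them into vectors $\chi_{ij}(s)\in\{\pm1\}^\kappa$ and one further function $\chi_*(s)$.

If group $a\in\{1,2\}$ has $N_a$ agents, give each of them the reward
\[
\frac N{2N_a}\cdot\frac1{DZ}\sum_{i,j}\langle\eta^a_{ij},\chi_{ij}(s)\rangle .
\]
Then $J=0$ and $V^\pi=\bar r=(DZ)^{-1}\sum_{i,j}\langle\eta_{ij},\chi_{ij}\rangle$. For each $a$ and $s$, the quantity $D^{-1}\sum_{i,j}\langle\eta^a_{ij},\chi_{ij}(s)\rangle$ is a Rademacher sum of variance one. Also $N/(2N_a)\le3/2$. By Hoeffding's inequality, all rewards lie in $[-\frac12,\frac12]$, except with probability at most $4|\mathcal S|e^{-Z^2/18}\le\frac1{10}$.

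\smallskip
{\bf Critic.}
Let $\Omega=\alpha\Omega_*$ and
\begin{equation}\label{eq:critic}
V_w(s)=\alpha DZ\sum_{i,j}\langle f_{ij}(w),\chi_{ij}(s)\rangle
+\Big(1+2\alpha\varphi^0(w)-\alpha^2D^2Z^2\sum_{i,j}\|f_{ij}(w)\|^2\Big)^{1/2}\chi_*(s).
\end{equation}
The first term and its derivatives up to order $\nu$ are $\cO(\alpha Z\sqrt\kappa)=\cO(c_4)$ at every state. For small $c_4$, the radicand lies in $[\frac12,2]$ and has bounded derivatives, and the coefficients of $\Omega$ are at most $1$. So Assumption~\ref{as:sm} holds with constants $G,G'$.

By orthonormality, $\Var V_w=1+2\alpha\varphi^0$ and $\Cov(V_w,\bar r)=\alpha\sum_{i,j}\langle\eta_{ij},f_{ij}\rangle$. The MSVE objective is therefore
\[
F=\tfrac12\Var V_w-\Cov(V_w,\bar r)+\Omega+\text{const}=\alpha(\Omega_*+\varphi_*)+\text{const}.
\]
Since $\sqrt\eps<\alpha\gamma_*$, every $\eps$-stationary point has $o_*=1$.

On this chain, the MSBE equals $\Var V_w-\Cov(V_w,\bar r)$ plus a constant. Dividing the critic by $\sqrt2$ and multiplying the rewards by $\sqrt2$ gives the same $F$. So the argument below covers both losses.

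\subsection{Proof of Theorem~\ref{thm:low}}

Run the protocol on the random instance. On any input, we stop it if it is about to exceed $Q$ queries or $B$ bits. The states are independent of the instance, and each agent knows its reward function. So the samples amount to shared randomness.

Say that a query {\em hits} a key or password if one of its $41$ registers is within distance $\frac15$ of it. Here the inner registers are first multiplied by $D^{1/\nu}$. If a query misses a key, the functions $\xi$ and $\mu$ of that key vanish near the query. If it misses a password, so does the indicator of that basic lock. A correct output hits $u_D$.

Let $u$ be uniform on $\mathcal C$ and let $x$ be fixed. If $\|x-u\|\le\frac12$, then $\langle u,x/\|x\|\rangle\ge\sqrt3/2$. By Hoeffding's inequality, this has probability at most $e^{-\kappa/4}$. So a fixed query hits a given key with probability at most
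\[
\rho_0=41e^{-\kappa/4}.
\]
The same bound holds for a password, given one of its shares. This is because $\|v-\eta_{ij}\|\le\frac15$ means $\|(2v-\eta^1_{ij})-\eta^2_{ij}\|\le\frac25$. Since $p\ge C\log(Q/\eps)$ with $C$ large, we have
\begin{equation}\label{eq:rho}
2D^3Q\rho_0\le\tfrac1{10},\qquad (Q+1)\sqrt{\rho_0}\le e^{-\kappa/16}.
\end{equation}

\smallskip
{\bf Step 1: every password must be hit.}
Fix $(i,j)$. Call the keys $u_{ik}$ with $k\ge j$, and the keys $u_k$ with $k\ge i$, {\em late}. Define a modified critic by setting to zero, in $\varphi^0$, the indicator of basic lock $(i,j)$ and the functions $\xi,\mu$ of all late keys.

After this change, the function $\psi$ of each late key has coefficient zero in~\eqref{eq:chain}. The coefficient has two terms. The second is the $\xi$ of the next key, which is late or absent. The first contains the $\xi$ of the previous key, which is late except in two cases. For $u_{ij}$, the first term contains the indicator of lock $(i,j)$. For $u_i$, it contains the indicator of the $i$-th inner lock, which is the $\xi$ of the late key $u_{iD}$.

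So the modified critic does not depend on the late keys, and neither do the rewards. A run on the modified critic therefore hits a late key with probability at most $2DQ\rho_0$.

Now suppose the true run hits $u_D$ but never hits $\eta_{ij}$. Consider its first query that hits a late key. The two critics agree near all earlier queries. With the same randomness, the modified run thus makes this query too. So this event has probability at most $2DQ\rho_0$.

The instance is valid and the output is correct with probability at least $\frac9{10}\cdot\frac12$. By~\eqref{eq:rho} and a union bound over $(i,j)$, all $D^2$ passwords are hit with probability at least $\frac9{20}-\frac1{10}>\frac14$. Hence one group, say group 1, hits at least $D^2/2$ passwords with probability at least $\frac18$.

\smallskip
{\bf Step 2: hitting many passwords takes many bits.}
Fix the protocol's randomness, all keys, and the shares of group 1. The shares of group 2 remain independent and uniform. Each query of group 1 is determined by the bits exchanged between the groups and the answers to its earlier queries.

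A {\em pattern} consists of a string of at most $B$ bits and a label in $\{1,\dots,Q,\infty\}$ for each password. There are at most $2^{B+1}(Q+1)^{D^2}$ patterns. The pattern of a run consists of the exchanged bits and, for each password, the index of the first query of group 1 that hits it.

Given a pattern, simulate group 1 alone, taking the string as the exchanged bits. Answer its $k$-th query using the critic~\eqref{eq:critic} in which the indicators of all passwords with label greater than $k$ are set to zero. If the pattern is that of the true run, these indicators vanish near the $k$-th true query. By induction, the simulation then reproduces the true queries.

For a fixed pattern, the $k$-th simulated query depends only on the passwords with label less than $k$. Given these, the passwords with label $k$ are independent, and the query hits each with probability at most $\rho_0$. Suppose the pattern has at least $D^2/2$ finite labels. Multiplying over $k$, it is the pattern of the true run with probability at most $\rho_0^{D^2/2}$.

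Sum over patterns and average over the variables that were fixed. By Step 1 and~\eqref{eq:rho},
\[
\frac18\le2^{B+1}(Q+1)^{D^2}\rho_0^{D^2/2}\le2^{B+1}e^{-\kappa D^2/16}.
\]
Therefore $B\ge\kappa D^2/16-4$. Since $\kappa=\Theta(p)$ is large, \eqref{eq:D} completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem{ADL98} N. Alexandrov, J. Dennis, R. Lewis, and V. Torczon. A trust-region framework for managing the use of approximation models in optimization. {\em Structural Optimization}, 15, 1998.

\bibitem{AS15} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. {\em NeurIPS}, 2015.

\bibitem{BDN19} Y. Babichenko, S. Dobzinski, and N. Nisan. The communication complexity of local search. {\em STOC}, 2019.

\bibitem{BM20} S. Bubeck and D. Mikulincer. How to trap a gradient flow. {\em COLT}, 2020.

\bibitem{CDH20} Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. {\em Mathematical Programming}, 184, 2020.

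\bibitem{CZC21} Z. Chen, Y. Zhou, and R. Chen. Multi-agent off-policy TD learning: Finite-time analysis with near-optimal sample complexity and communication complexity. arXiv:2103.13147.

\bibitem{DMR19} T. Doan, S. Maguluri, and J. Romberg. Finite-time analysis of distributed TD(0) with linear function approximation on multi-agent reinforcement learning. {\em ICML}, 2019.

\bibitem{FK99} A. Frieze and R. Kannan. Quick approximation to matrices and applications. {\em Combinatorica}, 19, 1999.

\bibitem{HLL22} Hairi, J. Liu, and S. Lu. Finite-time convergence and sample complexity of multi-agent actor-critic reinforcement learning with average reward. {\em ICLR}, 2022.

\bibitem{HZL24} Hairi, Z. Zhang, and J. Liu. Sample and communication efficient fully decentralized MARL policy evaluation via a new approach: Local TD update. {\em AAMAS}, 2024. arXiv:2403.15935.

\bibitem{HR10} M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. {\em FOCS}, 2010.

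\bibitem{LP17} D. Levin and Y. Peres. {\em Markov Chains and Mixing Times}, 2nd edition. AMS, 2017.

\bibitem{LO23} R. Liu and A. Olshevsky. Distributed TD(0) with almost no communication. arXiv:2305.16246.

\bibitem{MSB09} H. Maei, C. Szepesv\'ari, S. Bhatnagar, D. Precup, D. Silver, and R. Sutton. Convergent temporal-difference learning with arbitrary smooth function approximation. {\em NeurIPS}, 2009.

\bibitem{PWW22} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. {\em NeurIPS}, 2022.

\bibitem{SSZ14} O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. {\em ICML}, 2014.

\bibitem{Vav93} S. Vavasis. Black-box complexity of local minimization. {\em SIAM Journal on Optimization}, 3, 1993.

\bibitem{ZYL18} K. Zhang, Z. Yang, H. Liu, T. Zhang, and T. Ba\c{s}ar. Fully decentralized multi-agent reinforcement learning with networked agents. {\em ICML}, 2018.

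\bibitem{ZLL21} X. Zhang, Z. Liu, J. Liu, Z. Zhu, and S. Lu. Taming communication and sample complexities in decentralized policy evaluation for cooperative multi-agent reinforcement learning. {\em NeurIPS}, 2021.

\bibitem{P1} Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

\bibitem{P2} Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

\bibitem{P3} Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.46252.

\end{thebibliography}
\end{document}
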